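# A Classification of the Types of Dataset Shift That Generalise Factorizable Joint Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factorizable joint shift (FJS) translates the logarithms of the posterior class probabilities. We classify the more general types of dataset shift in which the target posteriors are a continuous injective function of the source posteriors. We require closure under composition and reversal and, for more than two classes, equal treatment of the classes. Such a type has finite pseudo-dimension if and only if it consists of log-linear recalibrations or of class-conditional label noise at a fixed temperature, apart from explicit exceptions for two and for four classes. No smoothness is assumed. For two classes, every other type with increasing links approximates all of covariate shift with posterior drift, or a periodic version of it. For three or at least five classes and locally bi-Lipschitz links, every other type is void: in the worst case, no finite number of target labels allows one to improve on guessing. These results answer a question raised by Tasche (2022).

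## 1. Introduction

A classifier can be carried from a source distribution to a target distribution only if something is assumed to stay the same. Covariate shift and prior probability shift are the best known assumptions of this kind. He et al. [1] introduced factorizable joint shift (FJS), which contains both.

Tasche [2] showed that FJS does no more to the posterior class probabilities than multiply them by class-dependent constants and renormalise. For two classes it therefore implies the covariate shift with posterior drift (CSPD) of Scott [3], which allows any strictly increasing change of the posterior probability. Section 7 of [2] asks whether a manageable type of dataset shift lies strictly between the two. Later work treats invariance assumptions, recalibration and general label spaces [4–6], but to our knowledge it does not settle this question.

Single candidates are easy to name, for instance Platt scaling [7] or label noise [8]. What is missing is a complete list. For more than two classes, it is not even clear what should take the place of CSPD.

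We give the complete list for any number of classes. The word "manageable" is informal in [2], and we read it as "of finite pseudo-dimension". With exceptions for two and four classes, the only possibilities are log-linear recalibration and label noise at a fixed temperature. We also show that nothing useful lies beyond the list. For more than two classes, this second result requires a Lipschitz condition.

The closest earlier results concern transformation groups. Lie and Cartan classified primitive transformation groups defined by differential equations, and we use their filtration by order of vanishing (see Singer and Sternberg [9]). Gleason and Palais [10] derived Lie structure from finite topological dimension. Alper [11], completing work of Narens, classified the transitive groups of increasing homeomorphisms of the line whose elements are determined by a bounded number of values. Giblin and Markovic [12] classified the closed transitive groups of circle homeomorphisms that contain a path. In control theory, Cheng et al. [13] and Duan and Cai [14,15] proved universal interpolation or approximation for nonlinear families of vector fields with affine or diagonal affine invariance. Our maps need not be surjective or, in the main classification, differentiable anywhere, and the only continuous symmetry available is translation. Non-surjective maps are essential, because they produce the label noise families.

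The paper is organised as follows:

- Section 2, "The setting", defines links, types and manageability.
- Section 3, "Some types of dataset shift and their links", describes the families that occur.
- Section 4, "Manageable types of dataset shift", proves that the list is complete (Theorem 1).
- Section 5, "Types that are not manageable", treats the remaining types (Theorems 2 and 3) and derives a gap in the number of target labels needed (Corollary 1).
- Section 6, "Conclusions", summarises the findings and states what remains open.

Quoted results are collected in Appendix A and the longer proofs in Appendix B.

## 2. The Setting

**Assumption 1.** The source distribution $P$ and the target distribution $Q$ are defined on the same measurable space. The classes $A_1,\dots,A_d$, $d\ge2$, partition this space, and $\mathcal H$ is the $\sigma$-algebra of the features. We have $Q\ll P$ on $\sigma(\mathcal H\cup\{A_1,\dots,A_d\})$, and all $P[A_i\,|\,\mathcal H]$ are positive.

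Let $V=\{z\in\mathbb R^d:\sum_i z_i=0\}$ and $n=d-1$. Every positive probability vector can be written uniquely as $\eta(z)=(e^{z_i}/\sum_j e^{z_j})_i$ with $z\in V$, and we call $z$ its *score*. The maps $\ell(z)=z_i-z_j$, $i\ne j$, are the *log-odds forms*. For $d=2$ we identify $V$ with $\mathbb R$ through the log-odds. We write $T_c(z)=z+c$, and $Z$ for the score of the source posterior vector.

**Definition 1.** A *link* is a continuous injective map $\varphi:V\to V$. It is *regular* if $\varphi$ and $\varphi^{-1}$ are locally Lipschitz. The distributions $P$ and $Q$ are *related through* a map $\psi$ if the target posterior vector is $\eta(\psi(Z))$, $Q$-almost surely.

By invariance of domain, a link is a homeomorphism onto an open set. As in FJS and CSPD, the target feature distribution is not restricted further.

Let $W$ be the group of coordinate permutations if $d\ge3$, and the trivial group if $d=2$. In both cases the $W$-orbit of any non-zero vector spans $V$.

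**Assumption 2.** $\Phi$ is a family of links that contains all translations, and $w\varphi w^{-1}\in\Phi$ whenever $\varphi\in\Phi$ and $w\in W$.

The first condition says that FJS is allowed (see Section 3). The second says that the family does not depend on the numbering of the classes. Individual links need not be symmetric. Both assumptions are in force throughout.

**Definition 2.** A *chain* is a finite composition of members of $\Phi$ and their inverses, taken on its natural open domain. A *forward chain* uses no inverses. The *type* generated by $\Phi$ consists of the pairs $(P,Q)$ related through some chain.

Chains cannot be avoided when a type is defined by an invariance assumption. A quantity that is unchanged by every link is also unchanged by every chain.

**Definition 3.** A set $\Psi$ of chains *shatters* $p=(p_1,\dots,p_k)\in V^k$ if there are a log-odds form $\ell$ and numbers $r_i$ such that the vectors $(\ell(\psi(p_i))-r_i)_{i\le k}$ take all $2^k$ patterns of strict signs. Here $\psi$ ranges over the members of $\Psi$ defined at all the $p_i$. The supremum of such $k$ is the *pseudo-dimension* of $\Psi$ (Pollard [16]). The type is *manageable* if the set of all chains has finite pseudo-dimension.

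This is a broad reading of "has finitely many characteristics". By (A5), it covers every family given by a formula in finitely many real parameters, arithmetic operations, exponentials and logarithms.

**Notation 1.** Chains act on configurations $p\in V^k$ point by point. A closed set $O\subset V^k$ is *invariant* if $\psi(p)\in O$ whenever $p\in O$ and the chain $\psi$ is defined at $p$. Closures of orbits are invariant.

A vector $\xi\in V^k$ is a *normal* of $O$ at $p\in O$ if, for some $C$,

$$\langle\xi,q-p\rangle\le C\,|q-p|^2\qquad\text{for all }q\in O. \tag{1}$$

If $O$ is invariant, $\xi$ is then also a normal at each $T_s(p)$.

We call $p$ *free* if it is an interior point of the closure of its orbit. We use three facts:

- A free configuration is shattered by the chains, with $r_i=\ell(p_i)$.
- If the closure of the orbit of $p$ has any interior point, then $p$ is free. Indeed, the orbit meets the interior, and chains preserve the interior.
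- If no invariant set has a non-zero normal at a point of an open set $U\subset V^k$, then all points of $U$ are free. Otherwise, take $y$ outside an orbit closure $O$ and close to a point of $O\cap U$. If $q\in O$ is nearest to $y$, then $y-q$ is a non-zero normal at $q\in U$.

## 3. Some Types of Dataset Shift and Their Links

### 3.1. FJS and CSPD

By Corollaries 3 and 4 of [2], FJS holds exactly when $P$ and $Q$ are related through a translation. For $d=2$, the increasing links give CSPD with continuous drift.

### 3.2. Log-Linear Recalibration

Let $\mathcal A$ be the family of invertible affine maps of $V$. It comprises the invertible forms of Platt scaling [7], temperature scaling and Dirichlet calibration [17].

### 3.3. Label Noise at a Fixed Temperature

For $\lambda\ne0$, let $\mathcal N_\lambda$ consist of the links that change the posterior vector $\eta$ to

$$\eta'\ \propto\ (M\eta^\lambda)^{1/\lambda}. \tag{2}$$

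Here $M$ is an invertible matrix with non-negative entries, and powers are taken coordinatewise. Every such $M$ is a column-stochastic matrix times a positive diagonal matrix. Hence $\mathcal N_1$ describes FJS followed by class-conditional label noise [8].

### 3.4. Exceptional Families

For $d=2$ and $\omega>0$, let $\mathcal O_\omega$ consist of the links with

$$\tan\bigl(\omega\varphi(z)/2\bigr)=\mu\bigl(\tan(\omega z/2)\bigr)$$

for some invertible fractional linear map $\mu$. Such a link differs from $\pm z$ by a periodic function. For $d=2$, we call $\mathcal A$, $\mathcal N_\lambda$ and $\mathcal O_\omega$ the *binary families*.

For $d=4$, the contrasts

$$u_1=z_1+z_2-z_3-z_4,\qquad u_2=z_1-z_2+z_3-z_4,\qquad u_3=z_1-z_2-z_3+z_4$$

are coordinates on $V$, and $W$ permutes them up to sign. A link is *contrastwise* if it maps $u$ to a fixed permutation of $(c_1(u_1),c_2(u_2),c_3(u_3))$, where the *components* $c_i$ are links on $\mathbb R$.

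## 4. Manageable Types of Dataset Shift

**Theorem 1.** *The following statements are equivalent.*

*(a) The type generated by $\Phi$ is manageable.*

*(b) All links in $\Phi$ are regular, and the forward chains have finite pseudo-dimension.*

*(c) One of the following holds:*

- *(i) $\Phi\subset\mathcal A$.*
- *(ii) $\Phi\subset\mathcal N_\lambda$ for some $\lambda\neq0$.*
- *(iii) $d=2$ and $\Phi\subset\mathcal O_\omega$ for some $\omega>0$.*
- *(iv) $d=4$, all links in $\Phi$ are contrastwise, and all their components belong to one binary family.*

For $d=2$, the manageable types between FJS and CSPD are thus exactly those generated by increasing links from one binary family. Statement (b) shows that, for regular links, the list does not change if reversal of shifts is disallowed.

The proof has three steps. We exclude rough links, construct a finite-dimensional Lie algebra, and identify the links that preserve it.

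### 4.1. Rough Links

**Lemma 1.** *Suppose that some link in $\Phi$ is not regular. Then one of the following holds.*

*(i) There is an $\varepsilon>0$ with the following property. For every $k$ there is a closed nowhere dense set $E\subset V$ such that each $p\in V^k$ of diameter less than $\varepsilon$, with $p_i-p_j\notin E$ for $i\ne j$, is free.*

*(ii) There are an open ball $U$, a log-odds form $\ell$ and chains $g_m$ defined on $U$ such that, on each non-empty open subset of $U$, the function $\ell(g_m(z)-z)$ takes both signs for all large $m$.*

*In either case the type is not manageable.*

**Proof.** Let $\chi$ be a link in $\Phi$, or the inverse of one, that is not Lipschitz near some point $y_0$ of its domain. Choose $y_m\to y_0$ and $t_m\to0$ with

$$\sigma_m=|\chi(y_m+t_m)-\chi(y_m)|,\qquad \sigma_m/|t_m|\to\infty.$$

Put $f_m=\chi T_{t_m}\chi^{-1}$, $D_m=f_m-\mathrm{id}$, $x_m=\chi(y_m)$ and $x_0=\chi(y_0)$. On a ball $B$ of radius $2\varepsilon$ about $x_0$, the chains $f_m^{\pm1}$ converge uniformly to the identity.

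Pass to a subsequence along which $D_m(x_m)/\sigma_m$ tends to a unit vector $e$. We may also assume that, for every $\ell$ and every rational $b>0$, the sets $\{x\in B:\ell(D_m(x))>b\sigma_m\}$ converge in the sense of Kuratowski to a closed set $F(\ell,b)$. Thus every neighbourhood of a point of $F(\ell,b)$ meets almost all of these sets, and every other point has a neighbourhood that meets only finitely many.

We claim that every open ball $B'\subset B$ contains a point with $\ell(D_m)<b\sigma_m$ for all large $m$. Let $x$ be its centre. There is a $\tau>0$ such that $f_m^j(x)=\chi(\chi^{-1}(x)+jt_m)\in B'$ whenever $0\le j|t_m|\le\tau$. If $\ell(D_m)\ge b\sigma_m$ held on $B'$ for infinitely many $m$, summation along these iterates would bound $\lfloor\tau/|t_m|\rfloor\,\sigma_m$. This is impossible.

Consequently, if some $F(\ell,b)$ contains a ball, (ii) holds with $g_m=T_{-c_m}f_m$, where $\ell(c_m)=b\sigma_m$.

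Suppose instead that all $F(\ell,b)$ are nowhere dense. Given $\beta>0$, a finite union $F$ of them has the following property: near each point of $B\setminus F$, we have $|D_m|\le\beta\sigma_m$ for all large $m$. The same then holds for the displacement $-D_m\circ f_m^{-1}$ of $f_m^{-1}$. Put $E=\bigcup_{w\in W}w(F-x_0)$.

Let $p$ be as in (i), and let $\xi$ be a normal of an invariant set at $p$. Translate $p$ so that $p_i=x_m$ and apply $f_m$. Dividing (1) by $\sigma_m$ and letting $m\to\infty$ gives $\langle\xi_i,e\rangle\le\beta\sum_j|\xi_j|$. Applying $f_m^{-1}$ with $p_i=f_m(x_m)$ gives the same bound for $-e$. With the conjugates $wf_m^{\pm1}w^{-1}$ we obtain

$$|\langle\xi_i,we\rangle|\le\beta\sum_j|\xi_j|\qquad\text{for all } i\le k,\ w\in W.$$

The vectors $we$ span $V$. Hence $\xi=0$ if $\beta$ is small enough in terms of $k$ and $e$. By Notation 1, (i) follows.

In case (i) there are free configurations of every size, so the type is not manageable.

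In case (ii) we construct an independent sequence in the sense of Rosenthal [18]. By induction there are $m_1,\dots,m_N$ such that each pattern of strict signs of $(\ell(g_{m_j}(z)-z))_{j\le N}$ occurs on a non-empty open set. Take $N=2^k$ and index these chains by the subsets $I\subset\{1,\dots,k\}$. Choose $p_i$ such that the sign with index $I$ is positive if $i\in I$ and negative otherwise. Then $p$ is shattered with $r_i=\ell(p_i)$. ∎

### 4.2. From Links to Vector Fields

For vector fields on $V$, we write $[X,Y]=DY\,X-DX\,Y$. For a regular link $\varphi$, the pullback $\varphi^*Y=(D\varphi)^{-1}(Y\circ\varphi)$ is defined almost everywhere. Vectors $v\in V$ are regarded as constant fields.

If all $\varphi^*v$ agree almost everywhere with smooth fields, then $\varphi$ is smooth. Indeed, $(D\varphi)^{-1}$ then agrees almost everywhere with a smooth matrix function, which is invertible everywhere because $D\varphi$ is locally bounded.

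**Definition 4.** A Lie algebra $L$ of smooth vector fields on $V$ is *admissible* if it contains the constants and is invariant under translations and under $W$. A regular link $\varphi$ is *compatible* with $L$ if every $\varphi^*Y$, $Y\in L$, is a limit of members of $L$ in the sense of distributions.

Let $L_j$ consist of the fields in $L$ whose derivatives of order less than $j$ vanish at $0$. Let $\mathfrak g_j$ be the space of their Taylor terms of degree $j$. We call $L$ *rich* if

$$\{X(v):X\in\mathfrak g_j\}=V\qquad\text{for all } j\ge1,\ v\ne0.$$

Note that $\mathfrak g_0=V$ and $[\mathfrak g_i,\mathfrak g_j]\subset\mathfrak g_{i+j-1}$. A rich algebra has infinite dimension. The vector fields in the next proof are familiar from discrete-time control theory (Jakubczyk and Sontag [19]).

**Lemma 2.** *Under statement (b) of Theorem 1, all links in $\Phi$ are compatible with one finite-dimensional admissible algebra.*

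**Proof.** Let $K$ be the pseudo-dimension of the forward chains. For a finite sequence $a=(\varphi_1,\dots,\varphi_N)$ in $\Phi$, put $\psi_0=\mathrm{id}$ and $\psi_j=\varphi_j\cdots\varphi_1$. Let $S(a)$ be the space of the fields $X=\sum_{j=0}^N\psi_j^*v_j$ with $v_j\in V$.

For almost every $z$, each $\varphi_j$ is differentiable at $\psi_{j-1}(z)$. At such points,

$$\frac{d}{dt}\Big|_{t=0}T_{tv_N}\varphi_N\cdots T_{tv_1}\varphi_1T_{tv_0}(z)=D\psi_N(z)\,X(z).$$

Suppose that the functions $\ell(D\psi_N\,X)$ span a space of dimension at least $k$. Then their values at some $k$ such points can be prescribed arbitrarily, and taking $t$ small shows that forward chains shatter these points. Hence $\dim S(a)\le nK$.

Let $S$ be the sum of all the spaces $S(a)$. It is invariant under $W$ and under pullback by members of $\Phi$, including the translations.

Choose $a$ with $\dim S(a)$ maximal. Appending a sequence $b$ to $a$ replaces $S(a)$ by $S(a)+\psi_N^*S(b)$. Therefore $\psi_N^*S\subset S(a)$, and the restriction $S|_U$ to the open set $U=\psi_N(V)$ has finite dimension.

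Difference quotients of members of $S$ belong to $S$. Hence $S|_U$ is invariant under the distributional derivatives $\partial_1,\dots,\partial_n$ along a basis of $V$. So there are non-zero polynomials $h_j$ such that $h_j(\partial_j)$ annihilates $S|_U$. By translation invariance, it annihilates $S$. Thus $S$ is a finite-dimensional space of exponential polynomials.

It follows that each $\varphi\in\Phi$ is smooth. By analyticity $\varphi^*$ is injective on $S$, so $\varphi^*S=S$. Then $L=\{X\in S:[X,S]\subset S\}$ is an admissible algebra with $\varphi^*L\subset L$. ∎

**Proposition 1.** *Let all links in $\Phi$ be regular and compatible with an admissible algebra $L$ that is not rich. Then one of the cases (i)–(iii) of Theorem 1 holds, or $d=4$ and all links in $\Phi$ are contrastwise. If $L$ has finite dimension, one of the cases (i)–(iv) holds.*

The proof is in Appendix B.1.

**Proof of Theorem 1.** Lemma 1 shows that (a) implies (b). Lemma 2 and Proposition 1 show that (b) implies (c).

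Assume (c). Chains from $\mathcal A$ are affine. Chains from $\mathcal N_\lambda$ are restrictions of maps (2) with a real invertible matrix $M$. The family $\mathcal O_\omega$ is a group. Its members have the form $\pm z+t+\rho_\mu(z \bmod 2\pi/\omega)$, where $\rho_\mu(x)$ is definable in $(\mu,x)$ in the sense of (A5) for $x$ in one period.

In Definition 3, the terms $\pm z$ and the remainders modulo the period can be treated as separate inputs. Therefore (A5) gives finite pseudo-dimension in cases (i)–(iii). It does so in case (iv) too, since the components of chains have the same forms. ∎

## 5. Types That Are Not Manageable

Infinite pseudo-dimension alone does not make an assumption useless. CSPD, for example, still preserves the ranking of the objects. We now determine what else can be preserved.

Let $L_\Phi$ be the space of smooth vector fields $X$ such that

$$\sum_{i=1}^k\langle\xi_i,X(p_i)\rangle=0 \tag{3}$$

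whenever $k\ge1$ and $\xi$ is a normal of an invariant set at $p\in V^k$.

**Lemma 3.** *$L_\Phi$ is admissible, and every regular link in $\Phi$ is compatible with it.*

**Proof.** By (A1), $X\in L_\Phi$ if and only if its local flow preserves all invariant sets. So $L_\Phi$ contains the constants. It is invariant under translations and $W$, because these map invariant sets to invariant sets.

Let $\xi$ be a normal of an invariant set $O$ at $p$. For $X,Y\in L_\Phi$, the commutator of the flows gives a curve $p+t^2([X,Y](p_i))_i+o(t^2)$ in $O$. By (1), $\sum_i\langle\xi_i,[X,Y](p_i)\rangle\le0$. Exchanging $X$ and $Y$ gives equality, so $[X,Y]\in L_\Phi$.

Now let $\varphi\in\Phi$ be regular, and let $\theta_t$ be the flow of $Y\in L_\Phi$. For almost every $s$, the link $\varphi$ is differentiable at all $p_i+s$. The curve $\varphi^{-1}\theta_t\varphi(T_sp)$ lies in $O$ for small $|t|$ and has velocity $(\varphi^*Y(p_i+s))_i$ at $t=0$. Hence $\sum_i\langle\xi_i,\varphi^*Y(p_i+s)\rangle=0$ for almost every $s$. Integration against a mollifier shows that all mollifications of $\varphi^*Y$ satisfy (3). ∎

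**Lemma 4.** *For a rich admissible algebra $L$, there is a discrete subgroup $\Lambda\subset V$ such that $\{(X(p_1),\dots,X(p_k)):X\in L\}=V^k$ whenever the $p_i$ are distinct modulo $\Lambda$.*

The proof is in Appendix B.2.

### 5.1. The Multinomial Case

**Theorem 2.** *Let $d\ge3$, let all links in $\Phi$ be regular, and suppose that the type is not manageable. If $d=4$, suppose also that some link in $\Phi$ is not contrastwise. Then there is a discrete subgroup $\Lambda\subset V$ such that, for every $k$, each configuration of $k$ scores that are distinct modulo $\Lambda$ has a dense orbit in $V^k$.*

**Proof.** By Lemma 3, Proposition 1 and Theorem 1, $L_\Phi$ is rich. Take $\Lambda$ from Lemma 4, and let $U$ be the set of configurations that are distinct modulo $\Lambda$. By (3), invariant sets have no non-zero normals in $U$, so all points of $U$ are free.

An orbit closure therefore meets $U$ in a set that is both open and closed in $U$. The complement of $U$ is a locally finite union of affine subspaces of codimension $n\ge2$. Hence $U$ is connected and dense, and the assertion follows. ∎

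We call such a type *void*. It allows almost any finite set of source posteriors to be sent arbitrarily close to any prescribed target posteriors. In particular, it has no non-constant continuous invariant of finitely many posteriors. Among regular links, a multinomial counterpart of CSPD, neither manageable nor void, can exist only for four classes.

For the statistical consequence, consider a possibly randomised learner that knows $P$ and the target feature distribution, and receives $m$ independent labelled target objects. Let $R_m$ be its minimax expected misclassification probability in excess of the Bayes error, over all pairs $(P,Q)$ of the type.

**Corollary 1.** *Let $d=3$ or $d\ge5$, and let all links in $\Phi$ be regular. If the type is manageable, then*

$$R_m\le C\,d\sqrt{(\log d)/m}$$

*with an absolute constant $C$. Otherwise $R_m=1-1/d$ for every $m$.*

**Proof.** In the manageable case, a Bayes classifier has the form $\arg\max_j\langle w_j,F\rangle$. Here $F$ is a known vector with $d$ coordinates, either $(Z,1)$ in a basis of $V$ or $\eta(Z)^\lambda$. On $k$ objects, the predictions are determined by the signs of at most $kd^2$ linear forms in $d^2$ parameters. There are thus at most $(C'k)^{d^2}$ patterns of predictions, and the error sets have VC dimension $O(d^2\log d)$. The bound follows from (A6).

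In the other case, guessing gives $R_m\le1-1/d$. For the lower bound, let the features be uniform, under both $P$ and $Q$, on $k$ atoms whose source scores are distinct modulo $\Lambda$. By Theorem 2, each deterministic labelling of the atoms is a limit, in total variation, of targets of the type.

Choose the labelling uniformly at random. On an atom that does not occur in the sample, the learner errs with probability $1-1/d$. Hence $R_m\ge(1-1/d)(1-1/k)^m$. Let $k\to\infty$. ∎

### 5.2. The Binary Case

For two classes, no regularity is needed.

**Theorem 3.** *Let $d=2$, let all links in $\Phi$ be increasing, and suppose that the type is not manageable. Then one of the following holds.*

*(i) Every increasing link is a locally uniform limit of chains.*

*(ii) There is an $a>0$ such that all $\varphi\in\Phi$ satisfy $\varphi(z+a)=\varphi(z)+a$, and every increasing link with this property is a uniform limit of chains.*

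The proof is in Appendix B.3. The periodic case corresponds to a group acting on a circle, which is the situation of Giblin and Markovic [12]. Our proof does not use their theorem.

**Remark 1.** The two principal models cannot be combined. Let $\Phi$ consist of the translations, the temperature change $z\mapsto2z$, and the noise link (2) with $\lambda=1$ and $M=(1-\epsilon)I+(\epsilon/d)\mathbf 1\mathbf 1^\top$, for one $\epsilon\in(0,1)$.

The noise link has bounded range, so it lies neither in $\mathcal A$ nor in $\mathcal O_\omega$. The temperature change lies in no $\mathcal N_\lambda$, because squaring the coordinates is not a projective map. It also commutes with no non-zero translation. Hence this type approximates every increasing link if $d=2$, and it is void if $d=3$ or $d\ge5$.

## 6. Conclusions

Manageable types between FJS and CSPD exist, and Theorem 1 lists all of them. For three or at least five classes, a modeller who wants to go beyond FJS has two options: log-linear recalibration, or label noise at one temperature. An invariance assumption that accommodates any other family of regular links gives no worst-case information about the target labels. For two classes, every other choice leads to CSPD or to its periodic version.

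The following questions are left open:

- Does Theorem 2 hold for links that are merely continuous? For $d\ge3$, we have shown only that a non-regular link destroys manageability.
- What can be said beyond Theorem 1(b) if reversal is disallowed? Theorem 2 then fails, as the links with Lipschitz constant at most one show.
- Which further types arise for ordered classes, where equal treatment of the classes is not natural?

## Appendix A. Results Used Without Proof

**(A1)** Let $O\subset\mathbb R^N$ be closed and $Y$ a smooth vector field. Every integral curve of $Y$ that meets $O$ stays in $O$ if and only if $\langle\xi,Y(p)\rangle=0$ for all normals $\xi$ at all $p\in O$ (Bony [20]).

**(A2)** For $d\ge3$, the $W$-module $\mathfrak{gl}(V)$ decomposes as $\mathbb RI\oplus\mathfrak{so}(V)\oplus M_1\oplus M_2$. The non-zero summands are irreducible and pairwise non-isomorphic. Here $M_1\oplus M_2$ is the space of traceless symmetric maps, $\dim M_1=d-1$ and $\dim M_2=d(d-3)/2$. The module $M_1$ is isomorphic to $V$, and $\mathfrak{so}(V)$ acts irreducibly on $M_1\oplus M_2$.

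Under $\mathfrak{sl}(V)$, the homogeneous quadratic vector fields split into two non-trivial, non-isomorphic irreducible modules. These are the divergence-free fields $\mathcal E$ and the radial fields $\mathcal R=\{\alpha(z)z:\alpha\in V^*\}$. See [21].

**(A3)** Whitehead's lemma: if a linear map $B$ from a semisimple real Lie algebra to a finite-dimensional module satisfies $B([A,A'])=A\cdot B(A')-A'\cdot B(A)$, then $B(A)=A\cdot\Gamma$ for some $\Gamma$ [22].

**(A4)** Let $n\ge2$. A continuous injective map from a convex open subset of $\mathbb R^n$ to $\mathbb R^n$ that preserves collinearity is projective [23]. An injective smooth conformal map $\mathbb R^n\to\mathbb R^n$ is a similarity. The latter follows from Liouville's theorem for $n\ge3$, and from the classification of injective entire functions for $n=2$.

**(A5)** A family of sets definable in the real field with the exponential function and the restricted analytic functions has finite VC dimension [24,25].

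**(A6)** If the error sets of a class of classifiers have VC dimension $K$, empirical risk minimisation on $m$ examples has expected excess risk $O(\sqrt{K/m})$ relative to the class [26, Chapter 12].

## Appendix B. Proofs

### B.1. Proof of Proposition 1

If $L$ has finite dimension, it is closed in the sense of distributions. Each $\varphi\in\Phi$ is then smooth, with $\varphi^*L\subset L$.

This applies whenever $\mathfrak g_r=0$ for some $r$. In that case, the $r$-th derivatives of $X\in L$ at $0$ are linear functions of its lower derivatives. By translation invariance the same equations hold at every point. So $X$ is determined by its derivatives of order less than $r$ at $0$.

**Two classes.** Suppose that $\mathfrak g_3\ne0$. Then $\mathfrak g_1$ and $\mathfrak g_2$ are non-zero, and $[z^2,z^j]=(j-2)z^{j+1}$ shows that $L$ is rich. So there is a least $r\le3$ with $\mathfrak g_r=0$, and $L$ is the solution space of one of the equations

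$$X'=0,\qquad X''=\alpha X',\qquad X'''=\alpha X''+\beta X'.$$

In the first case $1/\varphi'$ is constant, so $\varphi$ is affine. In the third case, the bracket $H=XY'-X'Y$ of two solutions satisfies

$$H'''-\alpha H''-\beta H'=\alpha\,(X'Y''-X''Y'),$$

which forces $\alpha=0$.

For $r=2,3$, the algebra $L$ therefore consists of all polynomial fields of degree less than $r$ in one of the coordinates $u=z$, $u=e^{\lambda z}$ or $u=\tan(\omega z/2)$. Express $\varphi$ in this coordinate. The functions $\varphi^j/\varphi'$, $0\le j<r$, are polynomials of degree less than $r$. Hence $\varphi$ is rational, and $\varphi^{r-1}$ has degree at most $r-1$. So $\varphi$ is fractional linear in $u$.

- If $u=z$, it has no pole, and $\varphi\in\mathcal A$.
- If $u=e^{\lambda z}$, it maps $(0,\infty)$ into itself. Its coefficients can then be taken non-negative, and $\varphi\in\mathcal N_\lambda$.
- If $u=\tan(\omega z/2)$, the identity holds on some interval. It extends to $\mathbb R$ because $1/\varphi'\in L$ makes $\varphi$ analytic. Hence $\varphi\in\mathcal O_\omega$.

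**More than two classes.** The space $\mathfrak g_1$ is a $W$-invariant Lie subalgebra of $\mathfrak{gl}(V)$. By translation invariance, $\{DX(z):X\in L\}=\mathfrak g_1$ for every $z$. By compatibility, the distributional derivative of each $\varphi^*Y$, $Y\in L$, also takes its values in $\mathfrak g_1$.

By (A2), $\mathfrak g_1$ is a sum of some of the four summands. Suppose that it contains a non-zero $M_i$.

- If it also contains $\mathfrak{so}(V)$, then it contains $\mathfrak{sl}(V)$.
- Otherwise $M_i$ is commutative, since commutators of symmetric maps are skew. It is then simultaneously diagonalisable, so $\dim M_i\le d-2$. This leaves only $d=4$ and $i=2$. In this case $M_2$ is the space of traceless maps that are diagonal in the contrasts.

We obtain three cases.

*Case 1: $\mathfrak g_1\subset\mathbb RI\oplus\mathfrak{so}(V)$.* In orthonormal coordinates, each $X=\varphi^*v$ satisfies

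$$\partial_iX_j+\partial_jX_i=\tfrac2n\,\delta_{ij}\operatorname{div}X$$

in the sense of distributions. Taking divergences gives $\Delta X=(\tfrac2n-1)\nabla\operatorname{div}X$, and then $\Delta\operatorname{div}X=0$. So $X$ is biharmonic and hence smooth. Therefore $\varphi$ is smooth, and the local flows $\varphi^{-1}T_{tv}\varphi$ are conformal.

With $h=\varphi^{-1}$, this means that $Dh^\top Dh$ is locally constant up to a scalar factor. Since $\varphi(V)$ is connected, it is everywhere a multiple of $A^\top A$ for one invertible $A$. Then $A\varphi$ is an injective conformal map of $V$. By (A4), $\varphi\in\mathcal A$.

*Case 2: $\mathfrak g_1\supset\mathfrak{sl}(V)$.* By (A2), either $\mathfrak g_2\supset\mathcal E$ or $\mathfrak g_2\subset\mathcal R$.

Suppose that $\mathfrak g_2\supset\mathcal E$. For two members $x,y$ of any linear coordinate system,

$$[\,y^2\partial_y-2xy\,\partial_x,\ y^j\partial_x\,]=(j+2)\,y^{j+1}\partial_x,$$

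and the first field in the bracket lies in $\mathcal E$. By induction, $\alpha(z)^je\in\mathfrak g_j$ whenever $\alpha(e)=0$. For $v\neq0$ and $e$ not parallel to $v$, we can choose such an $\alpha$ with $\alpha(v)=1$. So $L$ would be rich.

Hence $\mathfrak g_2\subset\mathcal R$. If $X\in\mathfrak g_3$, all its directional derivatives are radial, so $X=f(z)z$ by Euler's identity. Then $f(z)v$ is parallel to $z$ for all $v$, which gives $f=0$. Thus $\mathfrak g_3=0$, each $\varphi\in\Phi$ is smooth, and $\varphi^*L\subset L$.

We next find suitable coordinates. Let $\pi$ be the projection onto $\mathcal E$ along $\mathcal R$. For $A\in\mathfrak{sl}(V)$, choose $X\in L_1$ with linear term $A$, and let $q$ be its quadratic term. Then $B(A)=\pi q$ does not depend on the choice of $X$. The quadratic term of a bracket gives

$$B([A,A'])=[A,B(A')]-[A',B(A)].$$

By (A3), $B(A)=-[A,\Gamma]$ for some $\Gamma\in\mathcal E$. This $\Gamma$ is unique because $\mathcal E$ has no non-zero invariant element. So $\Gamma$ is $W$-invariant. By (A2), the $W$-invariant quadratic fields form a line, and therefore

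$$\Gamma(z)_i=\frac\lambda2\Bigl(z_i^2-\frac1d\sum_jz_j^2\Bigr)$$

for some $\lambda\in\mathbb R$ that depends only on $L$.

Define $\kappa(z)=(d\,\eta(\lambda z)-\mathbf 1)/\lambda$ if $\lambda\ne0$, and $\kappa(z)=z$ if $\lambda=0$. This is a diffeomorphism onto a convex open subset of $V$, and $\kappa(z)=z+\Gamma(z)+O(|z|^3)$. All maps $\kappa T_c\kappa^{-1}$ are projective.

A change of coordinates $z+\gamma(z)+O(|z|^3)$, with $\gamma$ quadratic, changes the quadratic term of a field $A+q+\dots$ to

$$q+[A,\gamma]. \tag{4}$$

Hence, in the coordinate $\kappa$, every member of $L_1$ with traceless linear term has a radial quadratic term.

Fix $\varphi\in\Phi$ and $z_0\in V$. The map $G=\kappa\,T_{-\varphi(z_0)}\,\varphi\,T_{z_0}\,\kappa^{-1}$ fixes $0$, and pullback by $G$ preserves $L$ written in the coordinate $\kappa$. Write $G=DG(0)\circ(\mathrm{id}+\gamma+\dots)$ with $\gamma$ quadratic. Linear maps preserve both $\mathfrak{sl}(V)$ and $\mathcal R$. So (4) gives $[A,\gamma]\in\mathcal R$ for all $A\in\mathfrak{sl}(V)$, and hence $\gamma\in\mathcal R$.

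Thus $G$ maps each line through $0$ to a curve with zero curvature at $0$. Projective maps preserve lines and points of zero curvature, and $z_0$ was arbitrary. So $\kappa\varphi\kappa^{-1}$ maps every segment into a line, and it is projective by (A4).

If $\lambda=0$, this projective map is finite on all of $V$, so $\varphi\in\mathcal A$. If $\lambda\ne0$, then $\eta(\lambda\varphi(z))\propto M\eta(\lambda z)$ for an invertible $M$. By connectedness, $M$ or $-M$ maps the open positive orthant into itself, and so has non-negative entries. Hence $\varphi\in\mathcal N_\lambda$.

*Case 3: $d=4$, and $\mathfrak g_1$ is $M_2$ or $M_2\oplus\mathbb RI$.* We use the contrasts as coordinates. For $Y\in L$, the $i$-th component of $\varphi^*Y$ is almost everywhere a function of $u_i$ alone. In particular, the $i$-th row of $(D\varphi)^{-1}$ is a non-zero vector $\nu(u_i)$. Almost everywhere, $\langle\nu(u_i),\partial_j\varphi(u)\rangle=0$ for $j\ne i$, and $\langle\nu(u_i),Y(\varphi(u))\rangle$ depends only on $u_i$.

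Apply Fubini's theorem, using a countable subset of $L$ that is dense for $C^1$ convergence on compact sets. For almost every $s$, the functions $\langle\nu(s),y\rangle$ and $\langle\nu(s),Y(y)\rangle$, $Y\in L$, are then constant on $\Sigma_s=\varphi(\{u_i=s\})$.

By invariance of domain, $\Sigma_s$ is an open part of a plane with normal $\nu(s)$. Differentiation along this plane shows that $\nu(s)^\perp$ is invariant under $\mathfrak g_1$. So it is a coordinate plane.

For $j=1,2,3$, consider the set of $s$ for which the $j$-th coordinate is constant on $\Sigma_s$. These sets are closed. They are disjoint, because a plane cannot be mapped continuously and injectively into a line. Their union is dense and hence equals $\mathbb R$. By connectedness, one of them is $\mathbb R$.

So, for each $i$, some coordinate of $\varphi$ depends only on $u_i$. No coordinate of $\varphi$ is constant, and therefore $\varphi$ is contrastwise.

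Finally, let $L$ have finite dimension. Its fields have the form $(X_1(u_1),X_2(u_2),X_3(u_3))$. Since $W$ contains all permutations of the contrasts, the three components range over the same admissible algebra on $\mathbb R$. Pullback by any component of a link in $\Phi$ preserves this algebra. The argument for two classes now gives case (iv). ∎

### B.2. Proof of Lemma 4

Let $\Lambda$ be the group of common periods of the fields in $L$. It is closed, and by richness it contains no line. So it is discrete.

*Step 1: if $r\ge1$ and all fields in $L_r$ vanish at $s$, then $s\in\Lambda$.*

The subalgebra $K=\{X\in L:X(s)=0\}$ contains $L_r$. Suppose that some $X\in K$ has $X(0)=v\ne0$. If $Y\in L_r$ has Taylor term $Y_r$ of degree $r$, then $(\operatorname{ad}X)^rY\in K$ has the value $r!\,Y_r(v)$ at $0$. By richness, $L=K+L_1$.

By the Poincaré–Birkhoff–Witt theorem, the enveloping algebras satisfy $\mathcal U(L)=\mathcal U(K)\,\mathcal U(L_1)$. Since $[L_1,L_r]\subset L_r$, the ideal of $L$ generated by $L_r$ equals $\mathcal U(K)L_r$, which lies in $K$.

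This ideal is closed under partial derivatives. So all fields in $L_r$ vanish to infinite order at $s$. As $L_r$ has finite codimension in $L$, the Taylor series at $s$ of the fields in $L$ form a finite-dimensional space. This contradicts richness and translation invariance.

Therefore $X(s)=0$ implies $X(0)=0$. Applying this to $X-X(s)$, and then to all translates of $X$, gives $s\in\Lambda$.

*Step 2: interpolation.*

Let $F\subset V\setminus\Lambda$ be finite and non-empty. For each $m$, take the Taylor terms of degree $j$ at $0$ of the fields in $L_j$ that vanish to order at least $m$ on $F$. These spaces decrease in $m$. Let $\mathfrak a_j(F)$ be their intersection. Taking a bracket lowers the order of vanishing by at most one, so

$$[\mathfrak g_i,\mathfrak a_j(F)]\subset\mathfrak a_{i+j-1}(F),\qquad[\mathfrak a_i(F),\mathfrak a_j(F')]\subset\mathfrak a_{i+j-1}(F\cup F').$$

We have $\mathfrak a_0(\{s\})\ne0$ for $s\notin\Lambda$. Otherwise, for some $m$, every field that vanishes to order $m$ at $s$ would vanish at $0$. After a translation, Step 1 would give $-s\in\Lambda$.

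If $\mathfrak a_0(F)$ contains some $v\ne0$, then it contains $\mathfrak g_1v=V$. In this case also $\mathfrak a_1(F)\supset[\mathfrak g_2,V]\ne0$. Hence, if $\mathfrak a_0(F)$ and $\mathfrak a_0(F')$ are non-zero,

$$\mathfrak a_0(F\cup F')\supset[\mathfrak a_1(F),V]\ne0.$$

By induction, $\mathfrak a_0(F)=V$ for every $F$. Taking $F=\{p_j-p_i:j\ne i\}$ and translating, we obtain fields in $L$ that have any prescribed value at $p_i$ and vanish at the other $p_j$. ∎

### B.3. Proof of Theorem 3

Every chain is increasing, and its domain is an interval. By Theorem 1, $\Phi$ is contained in no binary family.

*Step 1: the period.*

Let $R$ be the set of $s$ such that $\psi(z+s)-\psi(z)$ is constant in $z$ for every chain $\psi$ defined on all of $\mathbb R$. This is a closed subgroup. If $R=\mathbb R$, all links would be affine. So $R=a\mathbb Z$ with $a>0$, or $R=\{0\}$, in which case we put $a=\infty$.

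Let $a<\infty$ and $\varphi\in\Phi$. Then $\varphi(z+a)=\varphi(z)+b$ with $b>0$, so $\varphi$ is onto. Composing $\varphi$ with an arbitrary everywhere defined chain shows that $b\in R$, say $b=ja$. The same argument gives $\varphi^{-1}(z+a)=\varphi^{-1}(z)+j'a$ with a positive integer $j'$. Then $jj'=1$, so $b=a$.

In both cases, chains preserve the convex open set

$$C_k=\{p:p_1<\dots<p_k<p_1+a\}.$$

*Step 2: moving pairs.*

Let $0<s<a$. There is an everywhere defined chain $\psi$ such that $\psi(z+s)-\psi(z)$ is not locally constant at some point. After a translation, we may take this point to be $0$.

The chains $f_t=\psi^{-1}T_t\psi$ tend to the identity locally uniformly as $t\to0$. The continuous function $f_t(s)-f_t(0)$ is not constant on any neighbourhood of $t=0$. Otherwise $\psi(z+s)-\psi(z)$ would be constant along $z=f_t(0)$, and these points fill a neighbourhood of $0$.

This has two consequences.

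(P1) Any $p\in C_k$ can be moved so that all its differences avoid a given closed nowhere dense set. The chain that does this can be chosen arbitrarily close to the identity on a given bounded set. To see this, treat the pairs one at a time with ever smaller perturbations.

(P2) Any $p\in C_k$ can be moved to a configuration of arbitrarily small diameter. Let $s$ be the infimum of the distances in the orbit of the pair $(p_1,p_k)$, and suppose that $s>0$. All increasing pairs at distance $s$ lie in the closure of this orbit. Some chain $f$ satisfies $f(s)-f(0)\ne s$, and by minimality $f(s)-f(0)>s$. Then $f^{-1}$ maps the pair $(f(0),f(0)+s)$ to a pair at distance less than $s$, a contradiction.

*Step 3: every $p\in C_k$ is free.*

If all links are regular, $L_\Phi$ is rich by Lemma 3 and Proposition 1. The claim then follows from Lemma 4, (3) and (P1). In case (i) of Lemma 1, it follows from (P2) and (P1).

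It remains to treat case (ii) of Lemma 1. Let $O$ be the closure of the orbit of $p$. Consider the products of compact intervals that are contained in $O\cap C_k$ and whose sides all lie in one interval of length less than $|U|/4$. Sides may be single points, so such boxes exist by (P2). Choose a box $B$ with the largest number of non-degenerate sides, and suppose that its $i$-th side is a point.

Let $\delta>0$ be small compared with $|U|$, with the lengths of the non-degenerate sides, and with the margins in the strict inequalities required of $B$. Choose $g=g_m$ such that every subinterval of $U$ of length $\delta$ contains both a fixed point and a non-fixed point of $g$. At distance more than $\delta$ from the ends of $U$, all powers of $g$ are defined and move points by at most $\delta$.

Take a component $(x,x')$ of the set of non-fixed points near the centre of $U$. Replacing $g$ by its inverse if necessary, assume that $g>\mathrm{id}$ on $(x,x')$.

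Chains map boxes to boxes. By (P1) and a translation, we may therefore assume that the $i$-th side of $B$ is $\{x\}$, and that the other degenerate sides avoid the boundary of the set of fixed points of $g$.

For $y\in(x,x')$, put $s_N=g^{-N}(y)-x$, so that $s_N\to0$. The boxes $g^NT_{s_N}(B)$ lie in $O$, and their sides behave as follows:

- The $i$-th side is $\{y\}$.
- Every other degenerate side converges to a limit that does not depend on $y$. Indeed, it starts either in the interior of the set of fixed points or inside a component of its complement.
- For large $N$, every non-degenerate side contains the corresponding side of $B$, shortened by $2\delta$ at both ends.

Let $N\to\infty$ and let $y$ range over a non-degenerate compact subinterval of $(x,x')$. Since $O$ is closed, we obtain a box of the kind considered with one more non-degenerate side. This contradicts the choice of $B$. So all sides of $B$ are non-degenerate, $O$ has an interior point, and $p$ is free.

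*Step 4: conclusion.*

By Step 3, each orbit closure meets $C_k$ in a set that is open and closed in $C_k$. Hence every orbit in $C_k$ is dense in $C_k$.

Chains can therefore approximate any given increasing link on any finite grid. If $a<\infty$, we take a link that commutes with $T_a$ and a grid within one period. By monotonicity, approximation on fine grids gives locally uniform approximation. In the periodic case the approximation is uniform. ∎
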